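# SHORT PROOFS OF THE MAXIMUM BIAS AND INFLUENCE FUNCTION FORMULAS FOR PROJECTION DEPTH ESTIMATORS AT SYMMETRIC MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zuo, Cui and Young (2004) determined the maximum bias of the projection median, based on the median and the MAD, at a class of $d$-version symmetric distributions. We give a short, self-contained proof of their theorem. The dimension is at least two, and the marginal density is unimodal, and positive and continuous at its center. Their additional condition on the scale function can be dropped if the constant in their formula is replaced by the radius of a norm ball. The same argument gives the influence function. A second short argument recovers their formulas for smoothly weighted projection depth means at elliptical distributions under point-mass contamination.

*AMS 2000 subject classifications.* Primary 62G35; secondary 62H12.

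*Key words and phrases.* Projection depth, projection median, Stahel–Donoho estimator, maximum bias, influence function, contamination sensitivity.

## 1. Introduction

Projection depth gives rise to two families of location estimators with high breakdown points. One consists of the projection medians [Tyler (1994) and Zuo (2003)]. The other consists of the depth weighted means, among them the Stahel–Donoho estimator [Donoho and Gasko (1992) and Zuo, Cui and He (2004)]. Exact bias calculations are harder than breakdown calculations, because the depth is itself an optimum over all directions.

Adrover and Yohai (2002) (AY02) computed the maximum bias of the projection median at spherical models. Zuo, Cui and Young (2004) (ZCY04) passed to $d$-version symmetric models in their Theorem 4.3, and so confirmed a conjecture of AY02 on dependence upon the dimension. We take this to be the main theorem of ZCY04. The longest proof in that paper belongs to Theorem 3.5, on weighted means, and we treat that theorem as well.

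In this article we prove both theorems in full, along with the accompanying influence function formulas (Theorems 3.4 and 4.4 of ZCY04). There are two ideas.

(a) For the median, one scalar inequality bounds the outlyingness of a candidate point. Its two equality cases show that every other point is more outlying. This locates the median under any point-mass contamination, without the condition that ZCY04 impose on the scale function.

(b) For the weighted mean, we compare the outlyingness at $x$ with that at $-x$ before making any approximation. The MAD then enters only as a factor tending to one, and never has to be differentiated.

We neither use nor reprove the results of ZCY04 for general location and scale functionals. As in that paper, the results for the weighted mean concern point-mass contamination only.

Section 2 fixes notation. Sections 3 and 4 state the results for the two estimators. Section 5 compares the arguments with earlier ones and records what is borrowed. Complete proofs are in the Appendix.

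## 2. Definitions and notation

Write $F(\varepsilon,G)=(1-\varepsilon)F+\varepsilon G$, and let $\delta_y$ be the point mass at $y\in\mathbb R^d$. For a location functional $T$, put

$$B(\varepsilon;T,F)=\sup_G\|T(F(\varepsilon,G))-T(F)\|,\qquad \gamma(T,F)=\lim_{\varepsilon\to0+}\frac{B(\varepsilon;T,F)}{\varepsilon},$$

$$\mathrm{IF}(y;T,F)=\lim_{\varepsilon\to0+}\frac{T(F(\varepsilon,\delta_y))-T(F)}{\varepsilon},\qquad \gamma^*(T,F)=\sup_y\|\mathrm{IF}(y;T,F)\|.$$

These are the *maximum bias*, *contamination sensitivity*, *influence function* and *gross error sensitivity*. The *breakdown point* $\varepsilon^*$ is the least $\varepsilon$ with $B(\varepsilon;T,F)=\infty$. We write $B_{\rm pt}$ and $\gamma_{\rm pt}$ when $G$ is restricted to point masses.

Let $X\sim F$, and let $F_u$ be the law of $u'X$. The *outlyingness* and *projection depth* of $x$ are

$$O(x,F)=\sup_{u\ne0}\frac{u'x-\mathrm{Med}(F_u)}{\mathrm{MAD}(F_u)},\qquad \mathrm{PD}(x,F)=\frac1{1+O(x,F)}.$$

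The distribution $F$ is *$d$-version symmetric* about the origin [Eaton (1981)] if $u'X\stackrel d=a(u)Z$ for all $u\neq0$. Here $Z$ is symmetric with $\mathrm{MAD}(Z)=1$, and $a$ is positive, even and positively homogeneous. The function $a$ is continuous, because $Ee^{-|u'X|}$ is continuous in $u$ and is a fixed, continuous, strictly decreasing function of $a(u)$. Hence

$$N(x)=O(x,F)=\max_{u\ne0}\frac{u'x}{a(u)}$$

is a norm. Let

$$\rho=\max\{\|x\|:N(x)=1\}.$$

The *elliptical* case is $a(u)=\sqrt{u'\Sigma u}$ with $\Sigma$ positive definite. There $N(x)=\|\Sigma^{-1/2}x\|$ and $\rho=\sqrt{\lambda_1}$, where $\lambda_1$ is the largest eigenvalue of $\Sigma$.

We use the following condition.

**(C)** *The support of $Z$ is an interval, and $Z$ has a density $h$ that is positive and continuous at $0$.*

For $0<\varepsilon<1/2$, put $p_2=1/(2(1-\varepsilon))$ and $p_1=1-p_2$. Let $d_1$ be the $p_2$-quantile of $Z$, and let $m_i(c)$ be the $p_i$-quantile of $|Z-c|$. Under (C) these quantiles are unique and positive. Each $m_i$ is even, and $|m_i(c)-m_i(\tilde c)|\le|c-\tilde c|$. Define

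$$d_0=\max_{0\le c\le d_1}\frac{c}{m_1(c)},\qquad d_2=m_2(d_1),\qquad d_3=m_1(d_1),$$

$$M(r)=\mathrm{Med}\{-d_1,\,r,\,d_1\},\qquad S(r)=\mathrm{Med}\{m_1(M(r)),\,|r-M(r)|,\,m_2(M(r))\}.$$

All of these depend on $\varepsilon$. The functions $M$ and $S$ are continuous, $M$ is odd, $S$ is even and positive, and $|M|\le d_0S$.

## 3. Projection medians

The *projection median* $\mathrm{PM}(F)$ is a minimizer of $O(\cdot,F)$. If there are several, any of them may be chosen. At a $d$-version symmetric $F$ it equals $0$.

**THEOREM 3.1.** *Let $d\ge2$, and let $F$ be $d$-version symmetric about the origin. Suppose that $Z$ has a density $h$ that is nonincreasing in $|z|$, and positive and continuous at $0$. Then:*

(i) $B(\varepsilon;\mathrm{PM},F)=\rho\,(d_1+d_0d_2)$ *for* $0<\varepsilon<1/2$;

(ii) $\gamma(\mathrm{PM},F)=\rho/h(0)$;

(iii) $\varepsilon^*=1/2$.

*If $u^0$ maximizes $a$ on the unit sphere and $a(u)/a(u^0)\ge u'u^0$ for all unit vectors $u$, then $\rho=a(u^0)$.*

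With its last assertion, the theorem contains Theorem 4.3 of ZCY04.

As an example, take i.i.d. symmetric $\alpha$-stable coordinates, so that $a(u)=(\sum|u_i|^\alpha)^{1/\alpha}$. Their density is unimodal [Wintner (1936)]. For $1<\alpha\le2$, $N$ is the $\ell_{\alpha/(\alpha-1)}$ norm and $\rho=d^{1/\alpha-1/2}$. For $\alpha\le1$, $N$ is the maximum norm and $\rho=\sqrt d$. The Cauchy case $\alpha=1$ is the subject of the conjecture in AY02. The range $\alpha<1$ lies outside the theorem of ZCY04, since there $\rho<a(u^0)$. The same norms describe half-space depth at these models [Nagy, Schütt and Werner (2018) and Bočinec and Nagy (2025)].

**THEOREM 3.2.** *Let $d\ge2$, and let $F$ be $d$-version symmetric about the origin and satisfy* (C). *Then $\mathrm{IF}(0;\mathrm{PM},F)=0$ and*

$$\mathrm{IF}(y;\mathrm{PM},F)=\frac{y}{h(0)N(y)}\quad(y\ne0),\qquad \gamma^*(\mathrm{PM},F)=\frac{\rho}{h(0)}.$$

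The elliptical case is Theorem 4.4 of ZCY04.

## 4. Projection depth weighted means

Let $w$ be continuously differentiable on $[0,1]$, with $w(0)=0$ and $w>0$ elsewhere. Put $W(t)=w(1/(1+t))$, and denote derivatives by a superscript $(1)$. The *projection depth weighted mean* is

$$\mathrm{PWM}(F)=\int xW(O(x,F))\,dF(x)\Big/\int W(O(x,F))\,dF(x).$$

For elliptical $F$, let $F_0$ be the spherical law of $\Sigma^{-1/2}X$. Write $x'=(x_1,x_2')$ with $x_1\in\mathbb R$, and let $e_1$ be the first coordinate vector. For $r\ge0$, define

$$f_r(x)=\max_{0\le t\le1}\frac{\sqrt{1-t^2}\,\|x_2\|+|tx_1-M(tr)|}{S(tr)},$$

$$b(r,\varepsilon)=\frac{(1-\varepsilon)\int x_1W(f_r(x))\,dF_0+\varepsilon rW(f_r(re_1))}{(1-\varepsilon)\int W(f_r(x))\,dF_0+\varepsilon W(f_r(re_1))}.$$

Also put

$$D=\int W(\|x\|)\,dF_0,\qquad k_0=-\frac1{2h(0)}\int|x_1|W^{(1)}(\|x\|)\,dF_0.$$

**THEOREM 4.1.** *Let $d\ge2$, let $w$ be as above, and let $F$ be elliptically symmetric about the origin. Suppose that $Z$ has a density $h$ that is positive and continuous at $0$. Then:*

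(i) $B_{\rm pt}(\varepsilon;\mathrm{PWM},F)=\sqrt{\lambda_1}\sup_{r\ge0}|b(r,\varepsilon)|$ *for* $0<\varepsilon<1/2$;

(ii) $\mathrm{IF}(0;\mathrm{PWM},F)=0$ *and, with* $r=\|\Sigma^{-1/2}y\|>0$,

$$\mathrm{IF}(y;\mathrm{PWM},F)=\frac{k_0+rW(r)}{D}\,\frac yr;$$

(iii) $\gamma_{\rm pt}(\mathrm{PWM},F)=\gamma^*(\mathrm{PWM},F)=\sqrt{\lambda_1}\sup_{r\ge0}|k_0+rW(r)|/D$.

These are Theorems 3.4 and 3.5 of ZCY04, whose $f_1$ and $f_2$ are our $f_r(x)$ and $f_r(re_1)$. The formula for $f_r$ presupposes $d\ge2$. Parts (ii) and (iii) also hold for $d=1$ under their assumption that $h$ is continuous with $h(0)h(1)>0$; see the end of the Appendix.

## 5. Comparison with earlier proofs

**5.1. The median.** In ZCY04, Theorems 4.3 and 4.4 rest on Theorem 4.1 and Lemmas A.2, A.3 and A.7–A.10, all printed without proof. That route first minimizes the outlyingness along a line, in four regimes. It then identifies the result with the global minimum, separately for distant points in one special direction and for elliptical models. Our Lemma A.2 does all of this in one argument. The exact value of $d_0$ for small $\varepsilon$, their Lemma A.9, is not needed.

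The coefficient $t$ in Lemma A.2 is the one found in their Lemma A.7; our contribution is the proof and its generality. Lemma A.1(i) is the contamination argument of Huber (1964), and corresponds to their Lemmas A.2 and A.3. Bounding the bias by comparison with the outlyingness of the true center is also an old device. See Maronna and Yohai (1993) for regression, and AY02 and ZCY04 for location.

**5.2. The weighted mean.** For this estimator ZCY04 use their Lemmas A.1–A.6, the influence function of the MAD, a localization lemma of Zuo, Cui and He (2004), and a truncation argument. Here the two-sided bound (A.5) and dominated convergence take their place. A single expansion gives both the influence function and the equality of the two sensitivities.

Comparing two maxima at each other's maximizers is the familiar envelope argument [Danskin (1967)], and it also underlies Lemma A.1 of ZCY04. Those authors also note that the scale term cancels by symmetry. They use the symmetry after linearizing, whereas we use it beforehand.

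## APPENDIX

**Proofs and auxiliary lemmas.** Let $a(u)\mu_u$ and $a(u)\sigma_u$ denote the median and the MAD of the projection of $F(\varepsilon,G)$ on $u\ne0$. Thus

$$O(x,F(\varepsilon,G))=\sup_{u\ne0}\frac{u'x/a(u)-\mu_u}{\sigma_u}.\tag{A.1}$$

**LEMMA A.1.** *Let $F$ be $d$-version symmetric about the origin and satisfy* (C), *and let $0<\varepsilon<1/2$.*

(i) *For every $G$, we have $|\mu_u|\le d_1$ and $m_1(\mu_u)\le\sigma_u\le m_2(\mu_u)$, and hence $|\mu_u|\le d_0\sigma_u$. If $G=\delta_y$, then $\mu_u=M(r_u)$ and $\sigma_u=S(r_u)$, where $r_u=u'y/a(u)$.*

(ii) *As $\varepsilon\to0$, both $d_0/\varepsilon$ and $d_1/\varepsilon$ tend to $1/(2h(0))$, and $S\to1$ uniformly. In particular, $d_2\to1$.*

PROOF. (i) Let $H$ be a continuous distribution function whose support is an interval, with $p_i$-quantile $q_i$. Any mixture $(1-\varepsilon)H+\varepsilon K$ is below $1/2$ to the left of $q_1$, above $1/2$ to the right of $q_2$, and strictly increasing in between. So its median is unique and lies in $[q_1,q_2]$.

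If $K$ is the point mass at $r$, the mixture is also below $1/2$ to the left of $\min(r,q_2)$, and above $1/2$ to the right of $\max(r,q_1)$. Its median is then $\mathrm{Med}\{q_1,r,q_2\}$. Apply these facts first to the law of $Z$ and then to that of $|Z-\mu_u|$.

(ii) The identity $\int_0^{d_1}h=\varepsilon/(2(1-\varepsilon))$ gives the limit of $d_1/\varepsilon$. Since $p_i\to1/2$, we have $m_i(0)\to\mathrm{MAD}(Z)=1$. Since $|m_i(c)-m_i(0)|\le|c|$, it follows that $m_i(c)\to1$ uniformly on $|c|\le d_1$. Hence $S\to1$ uniformly and $d_0/d_1\to1$. □

**LEMMA A.2.** *In the setting of Lemma* A.1, *let $d\ge2$, $y\in\mathbb R^d$ and $s=N(y)$. The projection median of $F(\varepsilon,\delta_y)$ is unique. It equals $y$ if $s\le d_1$, and otherwise it equals $ty$, where*

$$t=\frac{d_1+d_0S(s)}{s+d_0S(s)}.$$

PROOF. Write $O(x)=O(x,F(\varepsilon,\delta_y))$, and note that $\max_u r_u=s$. If $s\le d_1$, then $\mu_u=r_u$ for all $u$. The numerator in (A.1) is then $u'(x-y)/a(u)$, so $O$ vanishes at $y$ and is positive elsewhere.

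Now let $s>d_1$, so that $0<t<1$. Choose $c\in(0,d_1]$ with $c=d_0m_1(c)$. We claim that

$$t\,(r-M(r))\le(1-t)\,(M(r)+d_0S(r))\qquad\text{for all } r\le s,\tag{A.2}$$

with equality at $r=-c$ and at $r=s$.

For $r\le d_1$, the left side is nonpositive and the right side is nonnegative. Both vanish at $r=-c$, where $M=-c$ and $S=m_1(c)$. For $r>d_1$, the claim says that $t/(1-t)$ is at most

$$\frac{d_1+d_0S(r)}{r-d_1}=\frac{d_1}{r-d_1}+d_0\,\mathrm{Med}\Big\{\frac{d_3}{r-d_1},\,1,\,\frac{d_2}{r-d_1}\Big\}.$$

This expression decreases in $r$ and equals $t/(1-t)$ at $r=s$. So (A.2) holds.

Put $k=(1-t)d_0$. Then (A.2) reads $tr\le M(r)+kS(r)$, which by (A.1) gives $O(ty)\le k$. It remains to show that $O(ty+z)\le k$ forces $z=0$. For such a $z$,

$$u'z/a(u)\le M(r_u)+kS(r_u)-tr_u\qquad\text{for all }u\ne0.$$

By the equality cases, $u'z\le0$ whenever $r_u=s$ or $r_u=-c$. Replacing $u$ by $-u$, we get $u'z\ge0$ whenever $r_u=c$.

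Suppose that $r_u>c$. As $d\ge2$, there is a $v\ne0$ orthogonal to $y$. Then $r_{u+\lambda v}=u'y/a(u+\lambda v)$ is continuous in $\lambda$ and tends to $0$ as $\lambda\to\pm\infty$. So $u$ lies between two vectors $\tilde u$ with $r_{\tilde u}=c$, and therefore $u'z\ge0$.

Thus the linear function $u\mapsto u'z$ is nonnegative on the open set $\{u:r_u>c\}$. This set contains a vector with $r_u=s$, at which the function is nonpositive. A linear function with a local minimum is identically zero, so $z=0$. □

**PROOF OF THEOREM 3.1.** The assumptions imply (C).

(i) For $m\ge0$, the probability $P(|Z-c|\le m)$ is nonincreasing in $c\ge0$, since its a.e. derivative is $h(c+m)-h(c-m)\le0$. Hence $m_2(c)\le d_2$ for $|c|\le d_1$, and Lemma A.1 gives $\sigma_u\le d_2$ for every $G$.

By the same lemma, the function (A.1) is continuous, tends to infinity with $\|x\|$, and is at most $d_0$ at the origin. So it has minimizers, and each minimizer $T$ satisfies

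$$u'T/a(u)\le\mu_u+d_0\sigma_u\le d_1+d_0d_2\qquad\text{for all }u\neq0.$$

Therefore $\|T\|\le\rho N(T)\le\rho(d_1+d_0d_2)$.

For the reverse inequality, choose $x^0$ with $N(x^0)=1$ and $\|x^0\|=\rho$. If $s\ge d_1+d_2$, then $S(s)=d_2$, and Lemma A.2 gives

$$\|\mathrm{PM}(F(\varepsilon,\delta_{sx^0}))\|=\rho(d_1+d_0d_2)\,\frac{s}{s+d_0d_2}.$$

Let $s\to\infty$.

(ii) Combine (i) with Lemma A.1(ii).

(iii) By (i), the bias is finite for $\varepsilon<1/2$. For $1/3\le\varepsilon<1/2$ we have $p_2\ge3/4=P(Z\le1)$, so $d_1\ge1$ and $d_0\ge1/m_1(1)$. Also $d_2\ge m_2(0)\ge1$. As $\varepsilon\uparrow1/2$, $p_1\to0$, and so $m_1(1)\to0$ because $1$ is in the support of $Z$. Hence the bias tends to infinity. The contamination neighborhoods increase with $\varepsilon$, so $B(1/2;\mathrm{PM},F)=\infty$.

Finally, taking $u=x$ in the definition of $N$ shows that $N(x)\ge\|x\|/a(u^0)$. The inequality $a(u)/a(u^0)\ge u'u^0$ says that equality holds at $x=u^0$. In that case $\rho=a(u^0)$. □

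**PROOF OF THEOREM 3.2.** For $y=0$, Lemma A.2 gives the median $0$. For $y\ne0$ and small $\varepsilon$ it gives $ty$, and $t/\varepsilon\to1/(h(0)N(y))$ by Lemma A.1(ii). Maximizing $\|y\|/N(y)$ gives $\gamma^*$. □

**PROOF OF THEOREM 4.1.** A vector with law $F_0$ is the product of its length $R>0$ and an independent uniform direction. Let $V$ be the first coordinate of that direction. Then $Z\stackrel d=RV$ and $V$ has support $[-1,1]$, so (C) holds.

(i) By Lemma A.1, the outlyingness of $x$ under $F_0(\varepsilon,\delta_{re_1})$ is

$$\max_{\|u\|=1}\frac{u'x-M(ru_1)}{S(ru_1)}.\tag{A.3}$$

Maximizing over $u_2$ and the sign of $u_1$, with $|u_1|=t$ fixed, shows that this is $f_r(x)$. It is even in $x_2$ and grows linearly in $\|x\|$, while $W(t)=O(1/t)$. So the weighted mean exists and equals $b(r,\varepsilon)e_1$. By affine equivariance,

$$\mathrm{PWM}(F(\varepsilon,\delta_y))=b(r,\varepsilon)\,\Sigma^{1/2}e\qquad\text{for } y=r\Sigma^{1/2}e,\ \|e\|=1.\tag{A.4}$$

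Since $\mathrm{PWM}(F)=0$ and $\max_e\|\Sigma^{1/2}e\|=\sqrt{\lambda_1}$, part (i) follows.

(ii) and (iii). We expand $b(r,\varepsilon)$ as $\varepsilon\to0$. Every $o(\cdot)$ below is uniform in $r\ge0$.

Put $\eta=d_0+\sup|1/S-1|=o(1)$, and assume $\eta\le1/2$. The ratio in (A.3) is within $\eta(1+\|x\|)$ of $u'x$. So $f_r(x)$ and $f_r(-x)$ lie in the interval

$$I_x=\{\xi\ge0:|\xi-\|x\||\le\eta(1+\|x\|)\}.$$

On this interval $|W^{(1)}|\le C/(1+\|x\|)^2$, where $C=4\max|w^{(1)}|$. Consequently,

$$(1+\|x\|)\,|W(f_r(x))-W(\|x\|)|\le C\eta.$$

Thus the denominator of $b$ is $D+o(1)$, and $rW(f_r(re_1))=rW(r)+o(1)$.

It remains to treat $J=\int x_1W(f_r(x))\,dF_0$. Averaging over $x$ and $-x$ and applying the mean value theorem, we obtain

$$J=-\int x_1W^{(1)}(\xi_x)\,\Delta(x)\,dF_0,\qquad \Delta(x)=\frac{f_r(-x)-f_r(x)}2,$$

with $\xi_x\in I_x$. Since $M$ is odd and $S$ is even,

$$f_r(\pm x)=\max_{\|u\|=1}\frac{u'x\mp M(ru_1)}{S(ru_1)}.$$

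Let $u^\pm$ attain these two maxima. Substituting each maximizer into the other problem gives

$$\frac{M(ru_1^+)}{S(ru_1^+)}\le\Delta(x)\le\frac{M(ru_1^-)}{S(ru_1^-)}.\tag{A.5}$$

In particular $|\Delta|\le d_0$, so the integrand of $J$ is $O(\varepsilon)$ uniformly in $x$ and $r$.

Fix $x$ with $x_1\ne0$, and put $v=x/\|x\|$. Since $(u^\pm)'x\ge\|x\|-2\eta(1+\|x\|)$, we have $u^\pm=v+o(1)$. For $\lambda>0$, the number $M(\lambda z)$ lies between $M(z)$ and $\lambda M(z)$, so $|M(\lambda z)-M(z)|\le|\lambda-1|d_1$. Take $z=rv_1$ and $\lambda=u_1^\pm/v_1=1+o(1)$. Then (A.5) and Lemma A.1(ii) give

$$\Delta(x)=M(rv_1)+o(\varepsilon).$$

Also $W^{(1)}(\xi_x)=W^{(1)}(\|x\|)+o(1)$. Apply dominated convergence along an arbitrary sequence $(\varepsilon_n,r_n)$ with $\varepsilon_n\to0$. By the independence of $R$ and $V$,

$$J=-E[RW^{(1)}(R)]\,E[VM(rV)]+o(\varepsilon).$$

Now $-E[RW^{(1)}(R)]\,E|V|=2h(0)k_0$ and $VM(rV)=d_1|V|\min(1,r|V|/d_1)$. Therefore

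$$\frac{b(r,\varepsilon)}{\varepsilon}=\frac{\theta(r/d_1)\,k_0+rW(r)}{D}+o(1),\qquad\text{where }\ \theta(s)=\frac{E[|V|\min(1,s|V|)]}{E|V|}.\tag{A.6}$$

The function $\theta$ increases from $\theta(0)=0$ to $\theta(\infty)=1$.

Fixing $r$ in (A.6) and using (A.4) proves (ii). The formula for $\gamma^*$ follows, since $k_0+rW(r)$ is continuous at $r=0$. It also follows that $\liminf B_{\rm pt}/\varepsilon\ge\gamma^*$.

For the opposite inequality, split the range of $r$. On $r\ge\sqrt\varepsilon$ we have $\theta(r/d_1)=1+o(1)$. On $r<\sqrt\varepsilon$, the numerator in (A.6) is at most $|k_0|+o(1)$ in absolute value, and $|k_0|$ is the value of $|k_0+rW(r)|$ at $r=0$. Hence $\limsup B_{\rm pt}/\varepsilon\le\gamma^*$, which proves (iii). □

**REMARK.** Let $d=1$, with $h$ continuous and $h(0)h(1)>0$. For small $\varepsilon$ and $|c|\le d_1$, the distribution functions of $Z$ and $|Z-c|$ are strictly increasing near $0$ and $1$, respectively. This is all that the proof of Lemma A.1 needs for such $\varepsilon$. With (A.3) as the definition of $f_r$, the proof of Theorem 4.1(ii) and (iii) then applies unchanged.
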